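# A Short Proof of the Statistical Rate of Heavy-Tailed Nonlinear Recovery under Generative Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Yang and Wang (2019) showed that a signal described by an $L$-Lipschitz generator on a $k$-dimensional ball of radius $r$ can be recovered, up to scale and with error $\varepsilon$, from $O(k\varepsilon^{-2}\log(Lr/\varepsilon))$ nonlinear measurements. The design must have a subgaussian score, and the response needs only a finite moment of order $q>4$. We give a short, self-contained proof for the same estimator and threshold, with a smaller failure probability. One Taylor inequality shows that the noise vector is subgaussian on a single event of high probability. A self-bounding net argument then makes the estimate uniform. The method also gives the rate for ReLU generators without offsets and, under an eigengap and a subexponential tail condition, the rates for the second-order estimator.

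## 1. Introduction

Suppose that a signal $G(\theta^*)\in\mathbb R^d$ is observed through an unknown link function, with a non-Gaussian design and heavy-tailed responses. The estimator of Wei et al. (2019) truncates the responses $y_i$, averages them against the score vectors $S_i$, and projects the average onto the range of $G$.

The difficulty is that the truncated response $\tilde y_i$ can be large and depends on $S_i$. Bernstein's inequality is too weak at the prescribed threshold. The original proof therefore uses symmetrization, the Montgomery-Smith inequality and estimates on order statistics. It distinguishes three ranges of the deviation parameter and tracks these through a chaining argument.

We replace that analysis with the inequality
$$e^{sz-s^2/2}\le 1+sz+\tfrac12 s^2e^{z^2/2},\qquad s,z\in\mathbb R. \tag{1}$$
We take $s$ proportional to $\tilde y_i$ and $z$ proportional to $\langle S_i,v\rangle$. The correction $s^2/2$ then does not depend on the direction $v$. Hence one bound on $\sum_i\tilde y_i^2$ deals with the heavy tails in all directions and at all deviation levels.

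The main result is Theorem 3.1. Its entire proof consists of Sections 5.1 and 8.1–8.3, together with the elementary facts proved in Section 9.

### 1.1. Related works

Projection estimators for single index models were studied by Plan et al. (2017), and score functions with truncation by Yang et al. (2017). Bora et al. (2017) introduced nets and the counting of linear pieces to the analysis of generative priors. Chen & Liu (2024) give efficient algorithms for non-Gaussian designs under such priors. Mendelson (2016) bounds general multiplier processes with dependent, heavy-tailed multipliers. His proof also rests on symmetrization, rearrangements and chaining, and we do not use his theorem.

The closest argument to ours is that of Liu & Liu (2022), who also restrict to an event on which $\sum_i y_i^2$ is bounded. They assume a Gaussian design, so that its component orthogonal to the signal is independent of the response. The remaining component is handled by Chebyshev's inequality, which gives a polynomial failure probability. Inequality (1) takes the place of that independence.

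Subtracting a random quadratic term in the exponent is the standard device for self-normalized sums (de la Peña et al., 2004; Bercu & Touati, 2008). Our adaptation is to subtract the square of the multiplier alone. Lemma 5.3 is a recursive form of Kolmogorov's moment chaining, closed by the absorption step familiar from net bounds on operator norms. Matching the moment order to the entropy is also standard; see Dirksen (2015).

### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean norm (the Frobenius norm on matrices), $\|\cdot\|_{L_p}$ for the moment norm, and $B^k(r)$ for the closed ball of radius $r$ in $\mathbb R^k$. The letter $C$ denotes absolute constants. An empty supremum is zero.

## 2. The measurement model

We observe $m$ independent copies of $(x,y)$, where
$$y=f(\langle x,G(\theta^*)\rangle,\xi),$$
the noise $\xi$ is independent of $x$, and $x$ has density $\rho$. The score is $S=-\nabla\rho(x)/\rho(x)$. As in Wei et al. (2019), Stein's identity (integration by parts without boundary terms) gives
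$$\mu:=\mathbb E[yS]=\lambda G(\theta^*),\qquad \lambda=\mathbb E f'(\langle x,G(\theta^*)\rangle,\xi). \tag{2}$$
This identity only identifies the target. The theorems of Section 3 concern $\mu=\mathbb E[yS]$ and allow arbitrary dependence between $y$ and $S$.

We consider two kinds of generator.

- A *Lipschitz generator* is an $L$-Lipschitz map $G:B^k(r)\to\mathbb R^d$. For $\delta>0$ we put $D_\delta=k\log\big(4\max\{1,Lr/\delta\}\big)$.
- A *ReLU generator* is a network $G:\mathbb R^k\to\mathbb R^d$ with $n$ layers, at most $d$ nodes per layer, and no offsets.

In both cases the range $\mathcal T$ of $G$ is closed (see Lemma 9.2 for the second). For a threshold $\tau$, write $\tilde y=\operatorname{sign}(y)\min\{|y|,\tau\}$.

## 3. Recovery with the first-order score

**Assumption 3.1.** For some $q>4$ and $\sigma,K>0$, we have $\|y\|_{L_q}\le\sigma$ and $\mathbb E\exp(\langle S,v\rangle^2/K^2)\le2$ for every unit vector $v$.

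Fix $\kappa\in(0,q/4-1)$, and set $\alpha=\kappa/(1+\kappa)$ and $\tau=\sigma m^{1/(2(1+\kappa))}$. The estimator is
$$\hat\theta\in\arg\min_\theta\ \|G(\theta)\|^2-2\langle\hat\mu,G(\theta)\rangle,\qquad \hat\mu=\frac1m\sum_{i=1}^m\tilde y_iS_i. \tag{3}$$
Equivalently, $G(\hat\theta)$ is a point of $\mathcal T$ nearest to $\hat\mu$.

**Theorem 3.1.** *Let $G$ be a Lipschitz generator and let Assumption 3.1 hold. For any $\delta>0$ and $\beta,\eta\ge1$, with probability at least $1-e^{-\eta}-e^{-\beta m^\alpha}$,*
$$\|G(\hat\theta)-\mu\|\le\operatorname{dist}(\mu,\mathcal T)+\max\left\{\delta,\ 300K\sigma\sqrt{\frac{\beta(\eta+D_\delta)}m}\right\}.$$

In particular, suppose that $\lambda G(\theta^*)\in\mathcal T$, $0<\varepsilon\le Lr$, and
$$m\ge 300^2K^2\sigma^2\beta\,\varepsilon^{-2}\big(\eta+k\log(4Lr/\varepsilon)\big).$$
Then $\|G(\hat\theta)-\lambda G(\theta^*)\|\le\varepsilon$ with probability at least $1-e^{-\eta}-e^{-\beta}$. When $\lambda\ne0$, this recovers the signal up to scale.

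**Theorem 3.2.** *Let $G$ be a ReLU generator and let Assumption 3.1 hold. For any $\beta,\eta\ge1$, with probability at least $1-e^{-\eta}-e^{-\beta m^\alpha}$,*
$$\|G(\hat\theta)-\mu\|\le\operatorname{dist}(\mu,\mathcal T)+CK\sigma\sqrt{\frac{\beta(\eta+kn\log(2d))}m}.$$

If (2) holds with $\lambda>0$, the distance term vanishes here, because $\mu=G(\lambda\theta^*)$.

## 4. Recovery with the second-order score

When $\lambda=0$, as in phase retrieval, one averages matrices instead of vectors. Let $(y_i,Q_i)$ be independent copies of $(y,Q)$, where $Q$ is a symmetric $d\times d$ matrix and $d\ge2$.

**Assumption 4.1.** For some $q>4$ and $\sigma,K>0$, we have $\|y\|_{L_q}\le\sigma$ and $\mathbb E\exp(|v^\top Qv|/K^2)\le2$ for every unit vector $v$. The signal $t_*=G(\theta^*)$ is a unit leading eigenvector of $\Sigma=\mathbb E[yQ]$, and the two largest eigenvalues of $\Sigma$ differ by $\gamma>0$.

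For $Q=SS^\top$, the tail condition is exactly that of Assumption 3.1. For $Q=\nabla^2\rho(x)/\rho(x)=SS^\top-\nabla S$, the second-order Stein identity gives $\Sigma=\mathbb E[f'']\,t_*t_*^\top$. Thus $\gamma=|\mathbb Ef''|$, after changing the sign of $Q$ if necessary. The two choices give the same estimator whenever $\nabla S$ is a multiple of the identity.

Fix $\kappa$ and $\alpha$ as before, and let $\tau=\sigma(m/D)^{1/(2(1+\kappa))}$, with $D$ specified in each theorem. Define
$$\hat t\in\arg\max_{t\in\mathcal T,\ \|t\|=1}t^\top\hat\Sigma t,\qquad \hat\Sigma=\frac1m\sum_{i=1}^m\tilde y_iQ_i.$$

**Theorem 4.1.** *Let $G$ be a Lipschitz generator with $Lr\ge2$, let Assumption 4.1 hold, and suppose $m\ge D:=k\log(Lr)$. For any $\delta\in(0,1]$ and $\eta\ge1$, with probability at least $1-e^{-\eta}$,*
$$\|\hat t\hat t^\top-t_*t_*^\top\|\le\delta+\frac{CK^2\sigma}\gamma\sqrt{\frac1\alpha+\frac\eta D}\sqrt{\frac{\eta+D_\delta}m}.$$

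**Theorem 4.2.** *Let $G$ be a ReLU generator, let Assumption 4.1 hold, and suppose $m\ge D:=kn\log(2d)$. For any $\eta\ge1$, with probability at least $1-e^{-\eta}$,*
$$\|\hat t\hat t^\top-t_*t_*^\top\|\le\frac{CK^2\sigma}\gamma\sqrt{1+\frac\eta D}\sqrt{\frac{\eta+D}m}.$$

The left-hand sides dominate $\min_\pm\|\hat t\pm t_*\|$. For $\beta\ge1$, applying the theorems with $\min\{\eta,\beta\}$ in place of $\eta$ gives the two-parameter form used by Wei et al. The probability is then at least $1-e^{-\eta}-e^{-\beta}$, and the first square root is at most $\sqrt{3\beta/\alpha}$.

## 5. Proof of the main theorems

### 5.1. Proof of Theorem 3.1

Call a subset of a Euclidean space a *$(k,R)$-set* if it is the image of a subset of $B^k(R)$ under a 1-Lipschitz map. For a set $\mathcal T$, a point $\bar t\in\mathcal T$ and $\delta\ge0$, define the set of directions
$$U_\delta(\mathcal T,\bar t)=\left\{\frac{t-\bar t}{\|t-\bar t\|}:\ t\in\mathcal T,\ \|t-\bar t\|>\delta\right\}.$$
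We use three lemmas. The first is deterministic.

**Lemma 5.1.** *(a) If $\hat t$ is a point of $\mathcal T$ nearest to $\mu+W$, then*
$$\|\hat t-\mu\|\le\|\bar t-\mu\|+\max\Big\{\delta,\ 2\sup_{u\in U_\delta(\mathcal T,\bar t)}|\langle W,u\rangle|\Big\}.$$
*(b) If $\mathcal T$ is a $(k,R)$-set and $\delta>0$, then $U_\delta(\mathcal T,\bar t)$ is a $(k,R/\delta)$-set.*

The second bounds the noise in one direction.

**Lemma 5.2.** *In the setting of Section 3, let $\beta\ge1$ and $A=\{\sum_i\tilde y_i^2\le3\beta m\sigma^2\}$. Then $\Pr(A^c)\le e^{-\beta m^\alpha}$, and for all $p\ge2$ and $v\in\mathbb R^d$,*
$$\|\mathbf 1_A\langle\hat\mu-\mu,v\rangle\|_{L_p}\le3K\sigma\sqrt{\beta p/m}\,\|v\|.$$

The third says that, for large $p$, taking the supremum costs only a constant factor.

**Lemma 5.3.** *Let $U$ be a $(k,R)$-set of unit vectors, with $R\ge1$, and let $p\ge3k\log(4R)$. If a random vector $V$ satisfies $\|\langle V,v\rangle\|_{L_p}\le M\|v\|$ for all $v\in U\cup(U-U)$, then*
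$$\Big\|\sup_{u\in U}|\langle V,u\rangle|\Big\|_{L_p}\le10M.$$

*Proof of Theorem 3.1.* Let $\bar t\in\mathcal T$ be nearest to $\mu$, and put
$$W=\hat\mu-\mu,\qquad p=3(\eta+D_\delta),\qquad M=3K\sigma\sqrt{\beta p/m}.$$
The range $\mathcal T$ is a $(k,Lr)$-set. By Lemma 5.1(b), $U=U_\delta(\mathcal T,\bar t)$ is a $(k,\max\{1,Lr/\delta\})$-set. By Lemma 5.2, we may apply Lemma 5.3 to $V=\mathbf 1_AW$. Markov's inequality then gives
$$\Pr\Big(\sup_{u\in U}|\langle W,u\rangle|>10eM\Big)\le\Pr(A^c)+e^{-p}\le e^{-\beta m^\alpha}+e^{-\eta}.$$
Lemma 5.1(a) finishes the proof, since $60\sqrt3\,e<300$. ∎

### 5.2. Proof of Theorem 4.1

The threshold is now adapted to the complexity of $G$, so a Bernstein-type estimate suffices.

**Lemma 5.4.** *In the setting of Section 4, suppose $m\ge D$ and $p\ge\max\{2,D\}$. For every symmetric matrix $B$ of rank at most four,*
$$\|\langle\hat\Sigma-\Sigma,B\rangle\|_{L_p}\le M_p\|B\|,\qquad M_p:=CK^2\sigma\sqrt{\frac pm}\sqrt{1+\frac pD\Big(\frac Dm\Big)^\alpha}.$$

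*Proof of Theorem 4.1.* Put $W=\hat\Sigma-\Sigma$ and $\Delta=\hat t\hat t^\top-t_*t_*^\top$. The eigengap and the inequality $\langle\hat\Sigma,\Delta\rangle\ge0$ give the usual curvature bound (cf. Vu & Lei, 2012):
$$\frac\gamma2\|\Delta\|^2=\gamma\big(1-\langle\hat t,t_*\rangle^2\big)\le-\langle\Sigma,\Delta\rangle\le\langle W,\Delta\rangle.$$
Let $\mathcal P=\{tt^\top:t\in\mathcal T,\ \|t\|=1\}$. For every $\delta\ge0$ it follows that
$$\|\Delta\|\le\max\Big\{\delta,\ \frac2\gamma\sup_{B\in U}|\langle W,B\rangle|\Big\},\qquad U=U_\delta(\mathcal P,t_*t_*^\top). \tag{4}$$

Set $\nu=m/D$. We may assume $\delta\ge\nu^{-1/2}$. Indeed, Assumption 4.1 gives $\mathbb E(v^\top Qv)^2\le2K^4$ for unit $v$, so $\gamma\le3K^2\sigma$ by Cauchy–Schwarz. Since $D\le D_\delta$, we get $\nu^{-1/2}\le(3K^2\sigma/\gamma)\sqrt{D_\delta/m}$. As $D_\delta$ is nonincreasing in $\delta$, the conclusion at $\nu^{-1/2}$ implies the conclusion for all smaller $\delta$, with a larger $C$.

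The map $t\mapsto tt^\top$ is 2-Lipschitz on the unit sphere, so $U$ is a $(k,2Lr/\delta)$-set by Lemma 5.1(b). Its elements have rank at most two. Take $p=\eta+5D_\delta\ge3k\log(8Lr/\delta)$. Lemmas 5.3 and 5.4 and Markov's inequality bound the supremum in (4) by $10eM_p$, with probability at least $1-e^{-\eta}$.

Finally, $Lr\ge2$ and $\delta\ge\nu^{-1/2}$ give $D_\delta\le D(3+\log\nu)$. Using $\log\nu\le\nu^\alpha/\alpha$, we obtain
$$\frac pD\,\nu^{-\alpha}\le\frac\eta D+\frac{20}\alpha.$$
Substituting this into $M_p$ proves the theorem. ∎

## 6. Further discussion

**Remark 6.1** (Comparison with the original bounds). The statements above are in our own formulation. Our comparison is with the rates in the abstract of Wei et al. (2019) and with the thresholds and estimates in their supplementary proofs, not with the wording of their main text. Their first-order estimates have failure probability $e^{-\eta}+e^{-\beta}$ and a constant that grows as $\kappa\to0$. Theorem 3.1 replaces $e^{-\beta}$ by $e^{-\beta m^\alpha}$, has an absolute constant, and puts coefficient one on the approximation error. For the second-order results, we place the hypotheses directly on $(y,Q)$ and make the normalization $Lr\ge2$ explicit.

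**Remark 6.2** (Exactly four moments). The proofs of Theorems 3.1 and 3.2 use only $q\ge4$, $\kappa\ge0$ and $q-2\ge2(1+\kappa)$. Both theorems therefore also hold at the endpoint $q=4$, $\kappa=0$, where $\tau=\sigma\sqrt m$.

## 7. Proof of the results for ReLU generators

By Lemma 9.2, $\mathcal T$ lies in a union of subspaces $E_1,\dots,E_N$ of dimension at most $k$, where $\log N\le D:=kn\log(2d)$.

### 7.1. Proof of Theorem 3.2

Let $\bar t\in\mathcal T$ be nearest to $\mu$. The set $U_0(\mathcal T,\bar t)$ is covered by the unit spheres of the spaces $E_j+\mathbb R\bar t$, each of which is a $(2k,1)$-set. Take $p=\eta+12D\ge6k\log4$ and $M=3K\sigma\sqrt{\beta p/m}$.

By Lemmas 5.2 and 5.3, the supremum of $\mathbf 1_A|\langle\hat\mu-\mu,u\rangle|$ over any one of these spheres exceeds $10eM$ with probability at most $e^{-p}$. Since $Ne^{-p}\le e^{-\eta}$, a union bound and Lemma 5.1(a) with $\delta=0$ give the claim. ∎

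### 7.2. Proof of Theorem 4.2

We use (4) with $\delta=0$. For a unit vector $t\in E_j$ other than $\pm t_*$, let $a$ and $b$ be the normalizations of $t+t_*$ and $t-t_*$. They are orthonormal vectors in $E_j+\mathbb Rt_*$, and
$$\frac{tt^\top-t_*t_*^\top}{\|tt^\top-t_*t_*^\top\|}=\frac{ab^\top+ba^\top}{\sqrt2}.$$
The right-hand side is a 2-Lipschitz function of the pair $(a,b)$, which has norm $\sqrt2$ in a space of dimension at most $4k$. Thus $U$ is a union of $N$ sets, each of which is a $(4k,3)$-set.

Take $p=\eta+25D$. This exceeds $12k\log12$ because $d\ge2$. Lemmas 5.3 and 5.4 and a union bound show that the supremum in (4) is at most $10eM_p$, except with probability at most $Ne^{-p}\le e^{-\eta}$. Since $D\le m$, this is the stated bound. ∎

## 8. Proof of the technical lemmas

### 8.1. Proof of Lemma 5.1

(a) Put $a=\|\hat t-\mu\|$ and $b=\|\bar t-\mu\|$, and let $s$ be the supremum in the statement. If $\|\hat t-\bar t\|\le\delta$, then $a\le b+\delta$. Otherwise, expanding $\|\hat t-\mu-W\|^2\le\|\bar t-\mu-W\|^2$ gives
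$$a^2-b^2\le2\langle W,\hat t-\bar t\rangle\le2s\|\hat t-\bar t\|\le2s(a+b).$$
Dividing by $a+b>0$ yields $a\le b+2s$.

(b) When $\|t-\bar t\|>\delta$, the normalization of $t-\bar t$ is the projection of $(t-\bar t)/\delta$ onto the unit ball. This projection is 1-Lipschitz, so the claim follows by rescaling the parameter set by $1/\delta$. ∎

### 8.2. Proof of Lemma 5.2

By scaling, assume $K=\sigma=\|v\|=1$. Since $e^w\le1+2w$ on $[0,1]$, we have $\mathbb Ee^{\tilde y^2/\tau^2}\le e^{2/\tau^2}$. Markov's inequality and $m/\tau^2=m^\alpha$ give
$$\Pr(A^c)\le e^{(2-3\beta)m/\tau^2}\le e^{-\beta m^\alpha}.$$

Inequality (1) is Taylor's formula at $s=0$, because
$$\frac{\partial^2}{\partial s^2}e^{sz-s^2/2}=\big((s-z)^2-1\big)e^{-(s-z)^2/2}\,e^{z^2/2}\le e^{z^2/2}.$$
Let $Z=\langle S,v\rangle$ and $a\in\mathbb R$. By Cauchy–Schwarz, $\mathbb E[y^2e^{Z^2/2}]\le\sqrt2$. Hence (1), with $s=a\tilde y$ and $z=Z$, gives
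$$\mathbb Ee^{a\tilde yZ-a^2\tilde y^2/2}\le1+a\,\mathbb E[\tilde yZ]+a^2\le e^{a\mathbb E[\tilde yZ]+a^2}.$$
Put $X=\sum_i(\tilde y_iZ_i-\mathbb E[\tilde yZ])$. By the definition of $A$ and the independence of the samples,
$$\mathbb E[\mathbf 1_Ae^{aX}]\le e^{3\beta ma^2/2}\;\mathbb E\exp\Big(aX-\frac{a^2}2\sum_i\tilde y_i^2\Big)\le e^{5\beta ma^2/2}.$$
Lemma 9.1(c), with $a=\sqrt{p/(5\beta m)}$ and $b=p/2$, yields $\|\mathbf 1_AX\|_{L_p}\le\sqrt{5\beta mp}$.

Finally, $\langle\hat\mu-\mu,v\rangle=X/m+\mathbb E[(\tilde y-y)Z]$. Since $\mathbb EZ^2\le\mathbb Ee^{Z^2}-1\le1$, Lemma 9.1(d) bounds the last term by $m^{-1/2}$ in absolute value. The claim follows from $\sqrt5+1/\sqrt2<3$. ∎

### 8.3. Proof of Lemma 5.3

Write $U=H(\Theta)$, with $\Theta\subseteq B^k(R)$ and $H$ 1-Lipschitz, and put $F(\theta)=\langle V,H(\theta)\rangle$. By continuity and monotone convergence along a countable dense subset, we may assume that $\Theta$ is finite. Define
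$$\omega(h)=\max_{a\in\Theta}\Big\|\max_{\theta\in\Theta,\ \|\theta-a\|\le h}|F(\theta)-F(a)|\Big\|_{L_p},\qquad c=\sup_{h>0}\frac{\omega(h)}h.$$
Note that $c\le|\Theta|M<\infty$.

By Lemma 9.1(a), the set $\{\theta\in\Theta:\|\theta-a\|\le h\}$ contains an $h/2$-net of at most $5^k$ points. For each $\theta$ in this set, choose a net point $b$ within distance $h/2$, and write
$$|F(\theta)-F(a)|\le|F(b)-F(a)|+|F(\theta)-F(b)|.$$
Since $p\ge4k$, we have $5^{k/p}\le3/2$. Applying Lemma 9.1(b) to the maximum over $b$ gives
$$\omega(h)\le\tfrac32\big(Mh+\omega(h/2)\big).$$
Thus $c\le\frac32M+\frac34c$, and so $c\le6M$.

Now take a 1-net of $\Theta$ with at most $(3R)^k$ points. In the same way,
$$\Big\|\max_\Theta|F|\Big\|_{L_p}\le(3R)^{k/p}\big(M+\omega(1)\big)\le7e^{1/3}M\le10M.\qquad∎$$

### 8.4. Proof of Lemma 5.4

Assume $K=\sigma=1$. The absolute values of the eigenvalues of $B$ sum to at most $2\|B\|$, so it suffices to treat $B=vv^\top$ with $\|v\|=1$. Let $Z=v^\top Qv$. For $|a|\le1/(4\tau)$, Taylor's formula gives
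$$\mathbb Ee^{a\tilde yZ}\le1+a\,\mathbb E[\tilde yZ]+\frac{a^2}2\mathbb E\big[y^2Z^2e^{|Z|/4}\big]\le e^{a\mathbb E[\tilde yZ]+Ca^2}.$$
The last step uses $Z^2\le32e^{|Z|/4}$ and Cauchy–Schwarz.

Hence $X=\sum_i(\tilde y_iZ_i-\mathbb E[\tilde yZ])$ satisfies $\mathbb Ee^{\pm aX}\le e^{Cp}$ for $a=\min\{\sqrt{p/m},1/(4\tau)\}$. By Lemma 9.1(c),
$$\|X/m\|_{L_p}\le C\sqrt{p/m}\,\big(1+\tau\sqrt{p/m}\big),\qquad\text{where}\quad \tau^2p/m=(p/D)(D/m)^\alpha.$$
By Lemma 9.1(d) and $\mathbb EZ^2\le2$, the bias $|\mathbb E[(\tilde y-y)Z]|$ is at most $\sqrt{2D/m}\le\sqrt{2p/m}$. Adding the two bounds proves the lemma. ∎

## 9. Some elementary tools

**Lemma 9.1.** *Let $p\ge2$.*

*(a) Any subset of a ball of radius $h$ in $\mathbb R^k$ contains an $\epsilon$-net of at most $(1+2h/\epsilon)^k$ points.*

*(b) $\|\max_{j\le N}|X_j|\|_{L_p}\le N^{1/p}\max_j\|X_j\|_{L_p}$.*

*(c) If $a>0$ and $\mathbb E[\mathbf 1_Ae^{\pm aX}]\le e^b$ for both signs, then $\|\mathbf 1_AX\|_{L_p}\le(p/a)\,e^{b/p-1/2}$.*

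*(d) If $\|y\|_{L_q}\le1$, $\kappa\ge0$, $q-2\ge2(1+\kappa)$ and $\tau=\nu^{1/(2(1+\kappa))}$ with $\nu\ge1$, then $\|y-\tilde y\|_{L_2}\le\nu^{-1/2}$.*

The condition on $q$ in (d) holds whenever $0<\kappa<q/4-1$.

*Proof.* For (a), take a maximal $\epsilon$-separated subset and compare volumes. For (b), bound $\max_j|X_j|^p$ by $\sum_j|X_j|^p$. For (c), use $|X|^p\le(p/(ea))^p(e^{aX}+e^{-aX})$ and $2^{1/p}\le\sqrt e$. For (d),
$$\mathbb E(y-\tilde y)^2\le\mathbb E[y^2\mathbf 1_{|y|>\tau}]\le\tau^{2-q}\le1/\nu.\qquad∎$$

**Lemma 9.2** (cf. Bora et al., 2017). *The range of a ReLU generator is a union of at most $(2d)^{kn}$ closed polyhedral cones, each of dimension at most $k$.*

*Proof.* By the classical count (Winder, 1966), at most $d$ hyperplanes divide $\mathbb R^k$ into at most $\sum_{j\le k}\binom dj\le(2d)^k$ regions. Consider a closed polyhedral cone on which the first $\ell$ layers agree with a linear map. On this cone, the inputs of the next layer are at most $d$ linear forms in $\theta$. Their signs divide it into at most $(2d)^k$ closed polyhedral cones, on each of which the first $\ell+1$ layers are linear. Induct on $\ell$, and note that a linear image of a polyhedral cone is a polyhedral cone. ∎
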